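# Which Clustering Does a Standardized Comparison Measure Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standardized mutual information $\mathrm{SMI}_q$, based on the Tsallis $q$-entropy, is used to select the clustering most similar to a reference. We ask which clustering it selects when every partition is a candidate, including the reference itself. For fixed reference proportions and many objects, the Shannon measure ($q=1$) selects at most seven non-singleton clusters, however many the reference has. Seven is sharp. For every $q\ne1$, an unbalanced reference loses to clusterings with equal-sized clusters, by a factor at least of order $\sqrt N$. All balanced references with three or more clusters are recovered if and only if $q\ge3/2$. The same threshold holds for many small clusters of equal size. Finally, we show that a centered pair-counting measure is exactly standardized and always ranks the reference first.

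## 1 Introduction

Clustering comparison measures are often used to choose among candidate clusterings. Unadjusted measures favor candidates with many clusters, even when all candidates are random. Romano et al. (2014) reduced this bias by standardizing the Shannon mutual information. Romano et al. (2015a) extended the construction to a family $\mathrm{SMI}_q$, which contains the standardized Rand index at $q=2$. Their selection experiments use candidates that are independent of the reference.

Less is known about informative candidates. Romano et al. (2015b) observed that standardization then favors fewer categories. Gösgens et al. (2021) showed that SMI fails their maximal agreement and monotonicity properties. Klede et al. (2023) restored monotonicity by using the $p$-value of the Rand index. These works show that standardization can misorder candidates. To our knowledge, the resulting optimization problem has not been studied: *given the reference, which partition has the highest score, and for which $q$ is it the reference?*

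Our contributions are the following:

- We bound $\mathrm{SMI}_q$ uniformly over all partitions, including those with tiny clusters, where chi-square approximations fail.
- We describe the highest-scoring partitions, as summarized in Table 1.
- We identify a measure that has constant null mean and variance and is maximized by the reference at every sample size.

| Reference | $q=1$ | other $q<3/2$ | $q\ge3/2$ |
|---|---|---|---|
| Large unequal clusters | merged into at most 7 clusters | replaced by equal-sized clusters | replaced by equal-sized clusters |
| $c\ge3$ large equal clusters | one cluster broken into singletons, the others merged | not recovered for large $c$ | recovered |
| Many clusters of size $b$ | cut into groups of 5, if $5\mid b$ | not recovered for large $b$ | recovered |

*Table 1: What maximizing $\mathrm{SMI}_q$ does to the reference, up to $o(N)$ objects.*

## 2 Comparing a Reference with All Partitions

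Let $U=\{u_1,\dots,u_r\}$ and $V=\{v_1,\dots,v_c\}$ be partitions of $N$ objects, with $V$ the reference. Write $a_i=|u_i|$, $b_j=|v_j|$ and $n_{ij}=|u_i\cap v_j|$. Expectations refer to the permutation model, which replaces $V$ by $\pi V$ for a uniform permutation $\pi$. A partition is *balanced* if its clusters have equal sizes. A cluster is *pure* if it lies inside some $v_j$.

For $q>0$ define
$$g(t)=\frac{t^{q-1}-1}{q-1},\qquad \phi(t)=t\,g(t),\qquad T=\sum_{ij}\phi(n_{ij}),$$
with $g=\ln$ for $q=1$, and $\phi(0)=0$. We will use
$$\phi'=qg+1,\qquad \phi''(t)=qt^{q-2},\qquad g(st)=g(s)+s^{q-1}g(t).$$
For fixed marginals, the generalized mutual information is $T/N^q$ plus a constant. Therefore
$$\mathrm{SMI}_q(U,V)=\frac{T-E[T]}{\sigma},\qquad \sigma^2=\mathrm{Var}(T).$$
We set the score to $0$ when $\sigma=0$.

**Definition 1.** A *winner* is a partition that maximizes $\mathrm{SMI}_q(\cdot,V)$. As $N\to\infty$, two partitions are *close* if moving $o(N)$ objects turns one into the other. $\mathrm{SMI}_q$ *recovers* $V$ if every sequence of winners is close to $V$.

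Much of what follows is governed by
$$G(t)=\frac{g(t)}{\sqrt{t-1}}=\frac{g(t)}{\sqrt t-1}\sqrt{\frac{\sqrt t-1}{\sqrt t+1}} .$$
For $q\ge3/2$, $g$ is a convex function of $\sqrt t$, so $G$ is strictly increasing. For $q<3/2$, $G(t)\to0$. For $q=1$, the values at $t=2,\dots,7$ are
$$0.6931,\quad 0.7768,\quad 0.8004,\quad 0.8047,\quad 0.8013,\quad 0.7944,$$
and $G$ decreases for $t\ge5$.

## 3 Variance for Arbitrary Cluster Sizes

A partition can score highly just by having a small variance. We therefore need variance lower bounds that hold for every $U$.

For $1\le k\le N/2$, let $W_k$ be the space of real functions $f$ on $k$-subsets of objects such that $\sum_{S\supset S'}f(S)=0$ for every $(k-1)$-subset $S'$. Its dimension is $d_k=\binom Nk-\binom N{k-1}$. Let $e_k(A)$ be the orthogonal projection of $S\mapsto\mathbf 1[S\subseteq A]$ onto $W_k$. With $\Delta$ the forward difference, put
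$$w_k(a,b)=E[\Delta^k\phi(Y)],\qquad Y\sim\mathrm{Hyp}(a-k,\,b-k,\,N-2k),$$
when $k\le a,b\le N-k$, and $w_k(a,b)=0$ otherwise.

**Lemma 1.** *We have $\sigma^2=\sum_k\sigma_k^2$, where*
$$\sigma_k^2=\frac1{d_k}\Big\|\sum_{ij}w_k(a_i,b_j)\,e_k(u_i)\otimes e_k(v_j)\Big\|^2 .$$
*Moreover, for disjoint sets $A,A'$ of sizes $a,a'$,*
$$\|e_2(A)\|^2=\frac{a(a-1)(N-a)(N-a-1)}{2(N-1)(N-2)},\qquad \langle e_2(A),e_2(A')\rangle=\frac{a(a-1)a'(a'-1)}{2(N-1)(N-2)}.\tag{1}$$

This is an application of the classical Hahn polynomial expansion (Dunkl, 1978). For $q=2$ it is the usual split of a quadratic permutation statistic into a linear and a degenerate part (Barbour and Eagleson, 1986).

What matters here is a positivity property. Expand $\sigma_2^2=\sum_{i,i'}\tau_{ii'}$, where
$$\tau_{ii'}=\frac{\langle e_2(u_i),e_2(u_{i'})\rangle}{d_2}\sum_{j,j'}w_2(a_i,b_j)\,w_2(a_{i'},b_{j'})\,\langle e_2(v_j),e_2(v_{j'})\rangle .$$
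By (1) and the convexity of $\phi$, *every $\tau_{ii'}$ is nonnegative*. Any subset of these terms gives a lower bound on the variance.

## 4 Large Number of Objects per Cluster

In this section $c\ge2$ and the proportions $p_j=b_j/N>0$ are fixed, while $N\to\infty$. The candidates are unrestricted.

Order the rows so that $a_1\ge a_2\ge\cdots$, padding with empty rows. Every sequence of candidates has a subsequence along which $n_{ij}/N\to y_{ij}$ for all $i,j$. We call $y$ a *limit table*, with rows $y_i$ and row sums $x_i$. The sum of the $x_i$ can be less than $1$, because objects may lie in tiny clusters. Summing only over nonzero rows, define
$$I(y_i)=\sum_j\big[\phi(y_{ij})-\phi(x_ip_j)\big],\qquad \Lambda(x)=\sum_i x_i^{2q-2}(1-x_i)^2+\sum_{i\ne i'}x_i^qx_{i'}^q,$$
$$F(y)=\frac{\sqrt2}{q}\,\frac{\sum_iI(y_i)}{\sqrt{\Lambda(x)\Lambda(p)}} .$$

**Lemma 2.** *Suppose that $\liminf\mathrm{SMI}_q(U,V)/N>0$ and that the limit table is $y$. Then $0<x_1<1$, $\sigma=O(N^{q-1})$, and*
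$$\limsup\mathrm{SMI}_q(U,V)/N\le F(y).$$
*The inequality is strict if $\liminf(\sigma_1^2+\tau_{ii})/N^{2q-2}>0$ for some $i$ with $x_i=0$.*

**Lemma 3.** *Let $U$ consist of a fixed number of clusters with limiting proportions in $(0,1)$, and possibly singletons. If its limit table is $y$, then $\mathrm{SMI}_q(U,V)/N\to F(y)$ in each of these cases:*

*i) $V$ is balanced;*

*ii) $q=1$ and $U$ has no singletons;*

*iii) the cluster sizes of $U$ differ by at most one.*

### 4.1 Shannon Entropy

A *coarsening* of $V$ is obtained by merging reference clusters, and $V$ itself counts as one. Let $M$ be the maximum of $H(W)/\sqrt{|W|-1}$ over coarsenings $W$ with $|W|\ge2$ clusters, where $H$ is Shannon entropy. Call the maximizers *optimal*.

**Theorem 1.** *Let $q=1$. For all large $N$, every winner has at most seven non-singleton clusters. More precisely:*

*i) If $V$ is unbalanced, every winner is close to an optimal coarsening and, for large $N$, has the same number of clusters. The winning score is asymptotic to $NM\sqrt{2/(c-1)}$.*

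*ii) An optimal coarsening has at most seven clusters, and seven occurs for some unbalanced $V$. It has exactly five if $\max_jp_j\le0.03$.*

*iii) If $V$ is balanced and $c\ge3$, every winner has, for large $N$, exactly one non-singleton cluster. Up to $o(N)$ objects, this cluster is the union of $c-1$ reference clusters. The winning score is asymptotic to $N\sqrt{2(c-1)}\ln\frac c{c-1}$.*

In particular, SMI never recovers a reference with eight or more clusters.

### 4.2 Unbalanced References

**Theorem 2.** *Let $q\ne1$ and let $V$ be unbalanced.*

*i) $\mathrm{SMI}_q(V,V)=O(\sqrt N)$.*

*ii) Let $U$ have a fixed number of clusters whose sizes differ by at most one. If its limit table is not the product of its marginals, then $\mathrm{SMI}_q(U,V)=\Theta(N)$.*

*iii) The winners have a bounded number $r$ of clusters, all of size $N/r+o(N)$.*

Thus an arbitrarily weak association between a balanced candidate and $V$ eventually outscores perfect agreement.

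The effect is already visible at $N=100$. Let $V$ have clusters of sizes $90$ and $10$, and let $U$ consist of ten pure clusters of size $10$. Lemma 1 gives
$$\mathrm{SMI}_2(V,V)\approx12.46,\qquad \mathrm{SMI}_2(U,V)\approx23.11 .$$

### 4.3 Balanced References

**Theorem 3.** *Let $V$ be balanced.*

*i) If $q\ge3/2$, then $\mathrm{SMI}_q$ recovers $V$ for every $c\ge3$.*

*ii) If $q<3/2$, then for all sufficiently large $c$ no sequence of winners is close to $V$.*

The restriction $c\ge3$ is necessary. When $c=2$, breaking one cluster of $U=V$ into singletons halves $T$ for every permutation. The score is then unchanged, for every $q$ and $N$.

## 5 Large Number of Small Clusters

Romano et al. (2015a) recommend standardization mainly when there are few objects per cell of the contingency table. The same threshold appears in that setting.

**Theorem 4.** *Let $V$ consist of $N/b$ clusters of a fixed size $b\ge2$, and let $N\to\infty$.*

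*i) If $q\ge3/2$, then $\mathrm{SMI}_q$ recovers $V$.*

*ii) If $q<3/2$, then for all sufficiently large $b$ no sequence of winners is close to $V$.*

*iii) If $q=1$ and $5\mid b$, all but $o(N)$ objects of every winner lie in pure clusters of size five.*

The number five has the same origin in Theorems 1 and 4: it maximizes $G$ over the integers. The argument of $G$ is the number of clusters in the first case, and their size in the second.

## 6 Application Scenarios for Standardized Measures

### 6.1 Take $q\ge3/2$ when the reference is balanced

By Theorems 3 and 4, these are exactly the values that recover balanced references throughout both regimes, apart from the tie at $c=2$. They include the standardized Rand index and exclude the Shannon measure.

### 6.2 Center the pair counts when the reference is unbalanced

By Theorems 1 and 2, no $q$ recovers an unbalanced reference with eight or more large clusters. A remedy is to keep only the $W_2$ component of the pair counts. Put $e(U)=\sum_ie_2(u_i)$ and
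$$R(U,V)=\frac{\langle e(U),e(V)\rangle}{\|e(U)\|\,\|e(V)\|},$$
where
$$\langle e(U),e(V)\rangle=\sum_{ij}\Big[\binom{n_{ij}}2-\frac{n_{ij}(a_i-1)(b_j-1)}{N-2}\Big]+\frac{2\sum_i\binom{a_i}2\sum_j\binom{b_j}2}{(N-1)(N-2)}.\tag{2}$$
By (1), $R$ is defined whenever each partition has a cluster of size between $2$ and $N-2$. It belongs to the family $\mathcal L_\phi$ of Romano et al. (2015a). The coefficient is not new: it is the bias-corrected distance correlation of Székely and Rizzo (2014), applied to the $0$–$1$ distance between labels.

**Proposition 1.** *For all such marginals, $E[R]=0$ and $\mathrm{Var}(R)=2/(N(N-3))$. Hence $R$ and its standardization rank candidates identically, and both are maximized at $U=V$. The maximizer is unique if $V$ has at least three clusters, at least two of which are not singletons.*

In the example of Section 4.2, $R(V,V)=1$ and $R(U,V)\approx0.33$.

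**Computational complexity:** Eq. (2) takes $O(rc)$ operations given the contingency table.

## 7 Conclusion

Standardization equalizes the mean and variance of random candidates, but it has strong preferences among informative ones. With large reference clusters, the Shannon measure selects at most seven non-singleton clusters. Every other $\mathrm{SMI}_q$ replaces an unbalanced reference by a nearly balanced partition. For balanced references, the recovery threshold is $q=3/2$.

Theorems 1–4 are asymptotic, and they do not cover references whose clusters grow in both number and size. For balanced references and $q<3/2$, $q\ne1$, we proved failure of recovery without identifying the winner.

## Appendix A. Theorem Proofs

The symbols $O$, $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $N$. Their constants may depend on $q$ and on $p$ or $b$. When a sequence of candidates has been fixed, they may also depend on it. Write $T_i=\sum_j\phi(n_{ij})$ and $s_i=T_i-E[T_i]$. A singleton row has $s_i=0$.

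### Proof of Lemma 1

The trivial representation and the spaces $W_k$ are pairwise inequivalent, absolutely irreducible representations of the symmetric group (see Diaconis, 1988). Schur orthogonality gives
$$E[\langle\alpha,\pi\beta\rangle\langle\alpha',\pi\beta'\rangle]=\langle\alpha,\alpha'\rangle\langle\beta,\beta'\rangle/d_k\qquad(\alpha,\beta,\alpha',\beta'\in W_k).\tag{3}$$
It also shows that such matrix coefficients have mean zero and are uncorrelated for different $k$.

Fix sets $A,B$ of sizes $a,b$. The variable $n=|A\cap\pi B|$ takes $m+1$ values, where $m=\min(a,b,N-a,N-b)$. For $1\le k\le m$ put
$$P_k=\langle e_k(A),\pi e_k(B)\rangle=\sum_{S\subseteq\pi B}e_k(A)(S).$$
We can write $e_k(A)(S)=\mathbf 1[S\subseteq A]-\sum_{S'\subset S}f(S')$, summing over $(k-1)$-subsets. After averaging over the stabilizer of $A$, $f$ depends only on $|S'\cap A|$. Hence $P_k$ equals $\binom nk$ plus a polynomial in $n$ of lower degree. So $P_0=1,P_1,\dots,P_m$ form a basis of the functions of $n$.

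Choose $k$ disjoint pairs of objects $\alpha_l\in A$, $\alpha_l'\notin A$, and let
$$Z=\prod_{l=1}^k\big(\mathbf 1[\alpha_l\in\pi B]-\mathbf 1[\alpha_l'\in\pi B]\big).$$
Expanding gives $Z=\langle z,\pi e_k(B)\rangle$ with $z\in W_k$. Thus $E[ZP_l]=0$ for $l\ne k$.

Now condition on $\pi B$ containing exactly one object of each pair. This shows that $E[Z\psi(n)]$ is a fixed positive multiple of $E[\Delta^k\psi(Y)]$, for every function $\psi$. The latter functional therefore vanishes on $P_l$ for $l\ne k$, and it equals $1$ on $P_k$. It follows that
$$\phi(n)-E[\phi(n)]=\sum_{k=1}^m w_k(a,b)P_k .$$
Summing over cells and applying (3) gives the variance formula.

Finally, let $f$ be a function on pairs of objects, with degrees $D_\alpha=\sum_{\beta\ne\alpha}f(\{\alpha,\beta\})$. The indicators of the pairs through each object span $W_2^\perp$, and their Gram matrix is $(N-2)\mathrm{Id}+\mathbf 1\mathbf 1^{\top}$. So the projection of $f$ onto $W_2$ has squared norm
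$$\sum f^2-\frac{\sum_\alpha D_\alpha^2}{N-2}+\frac{2(\sum f)^2}{(N-1)(N-2)} .$$
This identity and its polarization give (1) and (2). ∎

### Estimates for Section 4

The function $I$ is continuous and homogeneous of degree $q$, and $T_i-I(n_{i1},\dots,n_{ic})$ depends only on $a_i$. With the law of large numbers, this gives
$$|s_i|\lesssim a_i^q,\qquad s_i/N^q\to I(y_i)\quad\text{for each fixed }i.\tag{4}$$

A hypergeometric variable with $a$ draws deviates from its mean by $\varepsilon a$ with probability at most $2e^{-2\varepsilon^2a}$ (Hoeffding, 1963). Since $\Delta^2\phi(n)\sim qn^{q-2}$, we get $w_2(a,b_j)\sim q(ap_j)^{q-2}$ as $a\to\infty$ with $a\le N-2$. For bounded $a\ge2$, $w_2$ lies between positive constants. By (1),
$$\tau_{ii}\asymp a_i^{2q-2}(1-a_i/N)^2\qquad(2\le a_i\le N-2).\tag{5}$$
Suppose that $x_1<1$, and let $J$ be a finite set of rows with $x_i>0$. The same asymptotics give
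$$N^{2-2q}\sum_{i,i'\in J}\tau_{ii'}\to\tfrac{q^2}2\,\Lambda\big((x_i)_{i\in J}\big)\Lambda(p).\tag{6}$$

If $V$ is unbalanced, label its clusters so that $p_1>p_2$, and put $h(a)=w_1(a,b_1)-w_1(a,b_2)$. Then $h(1)=0$. For fixed $a\ge2$, $h(a)$ has a positive limit, because $\Delta\phi$ is strictly increasing and the limiting binomial laws are strictly stochastically ordered. For $a\to\infty$, concentration and the identity
$$\Delta\phi(n)=1+qg(a)+qa^{q-1}\int_n^{n+1}g(t/a)\,dt$$
give $h(a)\sim q\,(g(p_1)-g(p_2))\,a^{q-1}$. Consequently, if $x_1>0$ and $r\ge2$, then for each fixed $\eta>0$,
$$|h(a)-h(a_1)|\gtrsim N^{q-1}\quad\text{if }a=1,\text{ or if }q\ne1\text{ and }a\le(1-\eta)a_1,\tag{7}$$
with a constant depending on $\eta$.

Contract the tensor defining $\sigma_1$ with $\mathbf 1_{v_1}/b_1-\mathbf 1_{v_2}/b_2$, whose squared norm is of order $1/N$. This gives
$$\sigma_1^2\gtrsim\Big\|\sum_ih(a_i)e_1(u_i)\Big\|^2=\sum_{i<i'}\frac{a_ia_{i'}}N\big(h(a_i)-h(a_{i'})\big)^2\ge\frac{a_1}N\sum_ia_i\big(h(a_i)-h(a_1)\big)^2.\tag{8}$$

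If $V$ is balanced, then $\Lambda(p)=c^{2-2q}(c-1)$. Since $y_{ij}\le\min(x_i,1/c)$,
$$I(y_i)=(x_i/c)^{q-1}\sum_{j:\,y_{ij}>0}y_{ij}\,g(cy_{ij}/x_i)\le c^{1-q}x_i^q\,g\big(\min(c,1/x_i)\big).\tag{9}$$

### Proof of Lemma 2

Let $J$ be any set of rows of size at most $N/2$. By (4), (5) and Cauchy–Schwarz,
$$\sum_{i\in J}|s_i|\lesssim\sum_{i\in J,\ a_i\ge2}a_i^{q-1}a_i\lesssim\sigma\Big(\sum_{i\in J}a_i^2\Big)^{1/2}.\tag{10}$$
Thus the rows of size at most $\varepsilon N$ contribute $O(\sqrt\varepsilon N)$ to the score. In particular, $x_1>0$.

Suppose that $x_1=1$, and put $m=N-a_1=o(N)$. The score is positive, so $m\ge1$. By (10), the rows after the first contribute $O(m)$. We bound the first row in two cases.

- *$V$ is balanced.* If $m=1$, then $s_1=0$. Otherwise expand $T_1$ around $(b_1,\dots,b_c)$. The linear term is constant, so $|s_1|\lesssim N^{q-2}m^2$. By (5), $\sigma\gtrsim N^{q-2}m$.
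- *$V$ is unbalanced.* Since $\phi'(t)-\phi'(N)=O(N^{q-1})$ for $t\asymp N$, we have $|s_1|\lesssim N^{q-1}m$. Also $\sigma\gtrsim N^{q-1}$. This follows from (7) and (8) if $q\ne1$ or $a_2=1$, and from (5) for row 2 otherwise.

In both cases the score is $O(m)$, a contradiction. So $x_1<1$, and (5) gives $\sigma\gtrsim N^{q-1}$.

For small fixed $\varepsilon$, (10) shows that the rows larger than $\varepsilon N$ supply at least half of $T-E[T]$. There are at most $1/\varepsilon$ of them, so $T-E[T]=O(N^q)$. Since the score is $\gtrsim N$, we obtain $\sigma=O(N^{q-1})$.

Now (10) gives $\sum_{i>L}|s_i|\lesssim N^q/\sqrt L$ for $L\ge2$. Together with (4),
$$(T-E[T])/N^q\to\sum_iI(y_i),$$
and this limit is positive. By (6) and the nonnegativity of all $\tau_{ii'}$,
$$\liminf\sigma^2/N^{2q-2}\ge\tfrac{q^2}2\Lambda(x)\Lambda(p).$$
This proves the inequality. We used neither $\sigma_1^2$ nor any $\tau_{ii}$ with $x_i=0$, so adding these terms proves the strict version. ∎

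### Proof of Lemma 3

Singleton rows contribute nothing to $T$. For the other rows, put $\delta_{ij}=n_{ij}-a_ip_j$ and expand $T$ under the permutation model. Since $\sum_j\delta_{ij}=0$, the linear term is
$$q\sum_{ij}a_i^{q-1}g(p_j)\delta_{ij}.$$
It vanishes in case i). In the other cases we also have $\sum_i\delta_{ij}=0$. So it vanishes in case ii), and has $L^2$ norm $O(N^{q-3/2})$ in case iii).

The remainder after the quadratic term also has $L^2$ norm $O(N^{q-3/2})$. Indeed, $E[\delta_{ij}^6]=O(N^3)$, and the event that some $|\delta_{ij}|>a_ip_j/2$ has exponentially small probability.

With $Z_{ij}=\delta_{ij}/\sqrt{a_ip_j}$, the quadratic term is $\frac q2\sum_{ij}(a_ip_j)^{q-1}Z_{ij}^2$. By the central limit theorem for tables with fixed marginals, $Z$ converges to a centered Gaussian array with covariance
$$\big(\mathbf 1[i=i']-\sqrt{x_ix_{i'}}\big)\big(\mathbf 1[j=j']-\sqrt{p_jp_{j'}}\big).$$
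Hoeffding's bound gives convergence of moments. Centered jointly Gaussian variables satisfy $\mathrm{Cov}(Z^2,Z'^2)=2\,\mathrm{Cov}(Z,Z')^2$. Hence $\sigma^2\sim\frac{q^2}2N^{2q-2}\Lambda(x)\Lambda(p)$, and (4) finishes the proof. ∎

### Proof of Theorem 1

By Lemma 3 applied to $U=V$, the winning score is $\gtrsim N$. It suffices to consider a subsequence of winners with a limit table $y$.

Lemma 2 gives $x_1<1$ and $\sigma=O(1)$. By (5), each non-singleton row has $\tau_{ii}\gtrsim1$, so there are boundedly many such rows. Let $k$ be the number of positive $x_i$, and let $X=\sum_ix_i$. Then
$$\Lambda(x)=k-1+(1-X)^2,\qquad \Lambda(p)=c-1.$$

**i)** By (7) and (8), the number of singletons is also bounded. Thus $X=1$, and $\sum_iI(y_i)$ is the mutual information $\mathrm{MI}(y)$ of the table.

Choose a random map $\theta:\{1,\dots,c\}\to\{1,\dots,k\}$ with $P(\theta(j)=i)=y_{ij}/p_j$. Independently choose $J$ with law $p$, and set $L=\theta(J)$. Then $(L,J)$ has law $y$. By the chain rule,
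$$\mathrm{MI}(y)+\mathrm{MI}(J;\theta\mid L)=H(L\mid\theta)\le M\sqrt{k-1}.$$
So $F(y)\le M\sqrt{2/(c-1)}$. By Lemma 3, an optimal coarsening attains this value, so equality holds.

Equality forces every possible $\theta$ to be onto and optimal. It also forces $J$ and $\theta$ to be independent given $L$. Given $\theta$ and $L=i$, the support of $J$ is $\theta^{-1}(i)$. This set therefore does not depend on $\theta$. Hence $\theta$ is deterministic, and $y$ is the table of an optimal coarsening.

A nonempty row $k+1$ would give $\sigma_1^2+\tau_{k+1,k+1}\gtrsim1$. By the strict part of Lemma 2, this cannot happen for infinitely many of the winners.

**ii)** Let $W$ be optimal with $k$ clusters. Place these in distinct cells of an $l\times l'$ grid. Merging along rows and merging along columns give two coarsenings that jointly determine $W$. By subadditivity of entropy,
$$M\sqrt{k-1}=H(W)\le M\big(\sqrt{l-1}+\sqrt{l'-1}\big).\tag{11}$$

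*Case $k\ge11$.* Take $l=3$ and $l'=\lceil k/3\rceil$. For $k=11,12$, (11) fails because $\sqrt2+\sqrt3<\sqrt{10}$. For $k\ge13$ it fails because $l'\ge5$, $k-1\ge3(l'-1)$ and $2(\sqrt3-1)>\sqrt2$.

*Case $k=9,10$.* The $3\times3$ and $2\times5$ grids give equality in (11). So row and column are independent for every placement. Exchanging two clusters within a row shows that they have equal sizes, and hence $W$ is balanced. Its value is below $0.777$. Merging disjoint pairs until five clusters remain gives a value above $0.790$, a contradiction.

*Case $k=8$.* Label the clusters by three bits. Han's inequality says that twice their joint entropy is at most the sum of the entropies of the three pairs of bits (Cover and Thomas, 2006). It gives $2\sqrt7\le3\sqrt3$, which is false.

Thus $k\le7$. For seven equal proportions, the reference has value $G(7)>0.794$. Its coarsenings with $2,3,4,5,6$ clusters have values below $0.694$, $0.777$, $0.781$, $0.775$, $0.782$, respectively. By continuity, $V$ is the only optimal coarsening for all nearby proportions.

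Now let $\max_jp_j\le0.03$. Assign the reference clusters one at a time to the lightest of five groups. The final masses $\mu_i$ differ by at most $0.03$. Relative entropy is at most the chi-square divergence, so
$$\ln5-H(\mu)\le5\sum_i(\mu_i-\tfrac15)^2\le\tfrac{25}4(0.03)^2 .$$
This coarsening has value above $0.8019$. A coarsening with $k\ne5$ clusters has value at most $G(k)<0.8014$.

**iii)** Put
$$\gamma=(c-1)\ln\frac c{c-1}\ge2\ln\frac32>0.81 .$$
We show that $\sum_iI(y_i)/\sqrt{\Lambda(x)}\le\gamma$. By (9), the numerator is at most $\sum_ix_i\ln(1/x_i)$. For $k=2$ the ratio is therefore at most $2/e<\gamma$. For $k\ge3$ the numerator is at most $X\ln(k/X)\le\ln k$, so the ratio is at most $G(5)<\gamma$.

For $k=1$ the ratio is $I(y_1)/(1-x_1)$. If $x_1<1-1/c$, it is less than $\gamma$, because $x\ln(1/x)/(1-x)$ is strictly increasing.

Otherwise, let $p^{(j)}$ be $p$ with coordinate $j$ set to zero. Then $y_1$ is a convex combination of $p$ and the $p^{(j)}$, with weight $1-cy_{1j}$ on $p^{(j)}$. We have $I(p)=0$ and $I(p^{(j)})=\gamma/c$. By the log-sum inequality, $I$ is convex, with equality only for combinations of proportional vectors. Hence $I(y_1)\le\gamma(1-x_1)$, with equality only if $y_1$ is some $p^{(j)}$.

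By Lemma 3 the value $\gamma$ is attained, so the winners have such a limit table. The strict part of Lemma 2 excludes a second non-singleton row.

It remains to check the opening claim for balanced $V$ with $c=2$. By (9), the ratio is at most $\ln2/\sqrt{k-1}$ for $k\ge2$, while $U=V$ attains $\ln2$. So $k\le2$. The value $F(y)$ is attainable by Lemma 3, and Lemma 2 again excludes further non-singleton rows. ∎

### Proof of Theorem 2

**i)** For $U=V$, the numerator is $O(N^q)$. Since $h(b_1)/h(b_2)\to(p_1/p_2)^{q-1}\ne1$, (8) gives $\sigma^2\gtrsim N^{2q-1}$.

**ii)** Here
$$\sum_iI(y_i)=\sum_j\Big[\sum_i\phi(y_{ij})-r\,\phi(p_j/r)\Big],$$
which is positive by strict convexity. Apply Lemma 3.

**iii)** By ii), Lemma 2 applies to any subsequence of winners with a limit table $y$. So $\sigma_1^2=O(N^{2q-2})$. By (7) and (8), for each $\eta>0$ only boundedly many objects lie in rows of size at most $(1-\eta)a_1$. Hence $x=(1/k,\dots,1/k)$ for some $k\ge2$.

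Rounding $Ny$ gives candidates with $k$ clusters whose sizes differ by at most one. They attain $F(y)$ by Lemma 3. If infinitely many of the winners had a nonempty row $k+1$, then (7) and (8) would give $\sigma_1^2\gtrsim N^{2q-2}$ along them. By Lemma 2, they would score less than the rounded candidates. So eventually $r=k$. Every subsequence has a further subsequence of this kind, which proves the claim. ∎

### Proof of Theorem 3

Put $\kappa=\sqrt2/(q\sqrt{c-1})$. By Lemma 3, $\mathrm{SMI}_q(V,V)/N\to\kappa G(c)$.

**i)** Let $y$ be a limit table of winners. For each nonzero row put
$$\nu_i=\frac{1-x_i}{x_i},\qquad z_i=\min\Big(1,\frac{x_i^{-1/2}-1}{\sqrt c-1}\Big),\qquad \mu_i=x_i^qz_i .$$
Since $g(t)$ is convex in $\sqrt t$ and $g(1)=0$, we have $g(\min(c,1/x_i))\le g(c)z_i$. By (9),
$$F(y)\le\kappa\,g(c)\,\frac{\sum_i\mu_i}{\sqrt{\Lambda(x)}} .\tag{12}$$

We claim that
$$\nu_i^2\ge z_i^2\big[(c-1)+(c-2)\nu_i\big],\tag{13}$$
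with equality only if $x_i=1/c$. For $x_i\le1/c$, the difference of the two sides is $(\nu_i-c+1)(\nu_i+1)$, and the claim follows. For $1/c<x_i<1$, put $\xi=x_i^{-1/2}\in(1,\sqrt c)$. The difference divided by $z_i^2$ is
$$(\sqrt c-1)^2(\xi+1)^2-(c-1)-(c-2)(\xi^2-1).$$
This quadratic is concave, since its leading coefficient is $3-2\sqrt c<0$. It vanishes at $\xi=\sqrt c$ and equals $(\sqrt c-1)(3\sqrt c-5)>0$ at $\xi=1$. This proves (13).

Now use (13), $z_i\le1$ and $\nu_i\ge\sum_{i'\ne i}x_{i'}/x_i$:
$$\begin{aligned}\Lambda(x)&=\sum_ix_i^{2q}\nu_i^2+\sum_{i\ne i'}x_i^qx_{i'}^q\\&\ge(c-1)\sum_i\mu_i^2+(c-2)\sum_{i\ne i'}\mu_i^2\frac{x_{i'}}{x_i}+\sum_{i\ne i'}\mu_i\mu_{i'}\\&\ge(c-1)\Big(\sum_i\mu_i\Big)^2 .\end{aligned}$$
The last step applies the arithmetic–geometric mean inequality to the terms $(i,i')$ and $(i',i)$.

By (12), $F(y)\le\kappa G(c)$. Winners score at least as much as $V$, so equality holds. Then every positive $x_i$ equals $1/c$. Since $c>2$, the bound on $\nu_i$ is also tight, so $\sum_ix_i=1$. Equality in (9) puts each row in a single column. Thus $y$ is the table of $V$.

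**ii)** By Lemma 2, candidates close to $V$ have $\limsup\mathrm{SMI}_q/N\le\kappa G(c)$. Now merge $c-1$ reference clusters and break the last one into singletons. By Lemma 3, this candidate has
$$\mathrm{SMI}_q/N\to\kappa\,(c-1)\,g\Big(\frac c{c-1}\Big).$$
As $c\to\infty$, the factor after $\kappa$ tends to $1$, whereas $G(c)\to0$. ∎

### Proof of Theorem 4

Put $K=\sqrt2/(\phi(2)\sqrt{b-1})$. By (1), uniformly over rows,
$$\tau_{ii}=(1+o(1))\,\frac{b-1}N\,w_2(a_i,b)^2\,\|e_2(u_i)\|^2 .$$
For $2\le a\le N-2$, $w_2(a,b)$ lies between positive constants. For fixed $a$, it tends to $\Delta^2\phi(0)=\phi(2)$.

*Upper bound.* Rows of size $1$, $N-1$ or $N$ have $s_i=0$. Write $t_+=\max(t,0)$. Cauchy–Schwarz over the remaining rows gives
$$(\mathrm{SMI}_q)_+^2\le\sum_i(s_i)_+^2/\tau_{ii}.$$
Let $\bar a=\min(a_i,N-a_i)$. Adding or removing one object changes $T_i$ by $O(1)$, so $|s_i|\lesssim\bar a$. Also $\tau_{ii}\gtrsim\bar a^2/N$. Each term of the sum is therefore $O(N)$, and the rows larger than $L$ contribute $O(N^2/L)$ in total.

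For the rows with $a_i\le L$, use $s_i\le T_i$ and $\tau_{ii}\sim a_i(a_i-1)/(K^2N)$. Let $N\to\infty$ and then $L\to\infty$. Uniformly in $U$, we obtain
$$\Big(\frac{\mathrm{SMI}_q}N\Big)_+^2\le K^2\sum_{i:\,a_i\ge2}\frac{a_i}N\rho_i^2+o(1),\qquad \rho_i=\frac{T_i}{a_i\sqrt{a_i-1}} .\tag{14}$$
A pure row has $\rho_i=G(a_i)$. Every other row has $\rho_i<G(\min(a_i,b))$. Since $\rho_i\le g(b)/\sqrt{a_i-1}$, the possible values of $\rho_i$ accumulate only at $0$.

*Attainment.* Let a limiting fraction $\lambda>0$ of the objects lie in pure clusters of size $a\ge2$, and let the rest be singletons. Then $T\sim\lambda Ng(a)$. We have $E[T]=O(1)$, because $T\lesssim\sum_{ij}\binom{n_{ij}}2$.

Since $V$ is balanced, $\sigma_1=0$. By (1), $\sigma_2^2\to\lambda(a-1)/K^2$. For $3\le k\le b$, the tensor defining $\sigma_k$ is a bounded multiple of a product of two vectors of squared norm $O(N)$. So $\sigma_k^2=O(N^{2-k})$. For $k>b$, $\sigma_k=0$. Therefore
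$$\mathrm{SMI}_q/N\to K\sqrt\lambda\,G(a).\tag{15}$$

*Conclusion.* Suppose that $G$ has a unique maximizer $a^*$ on $\{2,\dots,b\}$, and that $a^*\mid b$. By (15), the value $KG(a^*)$ is attained. By (14) and the gap below $G(a^*)$ among the possible $\rho_i$, all but $o(N)$ objects of a winner lie in pure clusters of size $a^*$. Taking $a^*=b$ proves i), and taking $a^*=5$ proves iii).

For ii), (14) shows that candidates close to $V$ have $\limsup\mathrm{SMI}_q/N\le KG(b)$. Splitting each reference cluster into pairs and at most one singleton gives a limit of at least $K\sqrt{2/3}\,G(2)$. This is larger for all large $b$, since $G(b)\to0$. ∎

### Proof of Proposition 1

The mean and variance follow from (3), with $d_2=N(N-3)/2$. Cauchy–Schwarz gives $R\le1$, with equality only if $e(U)=\lambda e(V)$ for some $\lambda>0$. In that case, the indicator of being together in $U$ equals $\lambda$ times the indicator for $V$, plus a function of the form $f(\alpha)+f(\beta)$.

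For each of the three ways of pairing up four objects, count the pairs that share a cluster, and subtract the smallest of the three counts. The result is $(2,0,0)$ if the objects are split $2+2$, and $(1,0,0)$ if they are split $2+1+1$. It is zero otherwise. Adding $f(\alpha)+f(\beta)$ does not change it.

Under the stated assumption, $V$ has quadruples of both types. This forces $\lambda=1$, so $U$ and $V$ have the same $2+2$ splits. In particular, both have at least two non-singleton clusters. In such a partition, every pair sharing a cluster belongs to a $2+2$ split. Hence $U=V$. ∎
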